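\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}
\title[The monotonicity principle beyond the real line]{The monotonicity principle for martingale optimal transport beyond the real line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the real line a martingale coupling is optimal if and only if it lives on a finitely optimal set. We show that in dimension $d\ge2$ this fails for \emph{every} non-trivial continuous cost function of polynomial growth, and that no other condition on null sets can take its place: there are always two equivalent martingale couplings with smooth marginals, of which only one is optimal. We then characterise the couplings equivalent to an optimiser by a quantitative form of finite optimality. It agrees with the usual form for non-degenerate kernels, but is strictly stronger in general, again for every non-trivial cost. Finally, the usual principle is shown to be sufficient in every dimension for Gaussian marginals, and for log-concave targets under a strict form of the convex order.
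\end{abstract}
\maketitle

\section{Introduction: The martingale optimal transport problem and finite optimality}

Martingale optimal transport (MOT) asks for the cheapest way of coupling two measures by a martingale. In discrete time it was introduced in \cite{BHP13} to compute model-independent bounds on option prices. For measures $\mu,\nu$ on $\R^d$ and a cost function $c$ the problem is
\begin{align}\label{eq:mot}
\inf_{\pi\in\M(\mu,\nu)}\int c(x,y)\,\pi(dx,dy),
\end{align}
where $\M(\mu,\nu)$ consists of the couplings of $\mu$ and $\nu$ whose disintegration satisfies $\int y\,\pi_x(dy)=x$ for $\mu$-a.e.\ $x$.

In classical transport with a finite cost function, optimality can be read off from the sets which carry a plan: it is equivalent to cyclical monotonicity \cite{BGMS}. The martingale counterpart is due to \cite{BJ}. A set is \emph{finitely optimal} if no finitely supported measure on it can be made cheaper while keeping its marginals and conditional barycentres. The monotonicity principle states that optimisers of \eqref{eq:mot} live on such sets. It holds in every dimension \cite{Zaev,BG} and underlies the structure theory of \cite{GKL}.

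On the real line the condition is also sufficient, see \cite{BJ}, \cite{Gri} and \cite[Theorem 2.13]{Wie}, as well as \cite{BVP,BJMP}. Wiesel derives sufficiency from continuity of \eqref{eq:mot} in the marginals, which he obtains from a bound of the form $K\epsilon+\delta$ on the cost of repairing a martingale defect of size $\epsilon$. Continuity fails for $d\ge2$ \cite{BrJ}, so this route is not available in higher dimensions.

In this paper we study what finite optimality means in $\R^d$. Call a martingale coupling optimal if it solves \eqref{eq:mot} for its own marginals, and call two measures equivalent if they have the same null sets. Then
\begin{align}\label{eq:chain}
\text{optimal}\ \Longrightarrow\ \text{equivalent to an optimal coupling}\ \Longrightarrow\ \text{finitely optimal},
\end{align}
and on the line the three properties coincide. Our main result is that for $d\ge 2$ \emph{both implications are strict for every continuous cost}, apart from the trivial costs for which all couplings are optimal (Theorems \ref{thm:null} and \ref{thm:cantor}). This includes $\pm|x-y|$. The middle property is therefore the most that a monotonicity principle can detect, and we characterise it by building the bound $K\epsilon+\delta$ into the definition of finite optimality (Theorem \ref{thm:robust}). We reverse the second implication for non-degenerate kernels (Theorem \ref{thm:count}), and both implications for a class of marginals which contains all Gaussian pairs (Theorem \ref{thm:logc} and Corollary \ref{cor:gauss}).

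The closest earlier work is \cite{BHaP}. It treats the martingale Benamou--Brenier problem, whose cost is a non-linear function of the kernel. For this problem it shows that cyclical monotonicity does not imply optimality when $d\ge2$, although it does for strictly irreducible marginals. The counterexamples rest on a convex function whose Jensen gap depends on the coupling \cite[Lemma 1.4]{BHaP}. Such a function can also be turned into a counterexample for a tailor-made linear cost, so the mere existence of a counterexample should be credited to that paper. Moreover, as in our Theorem \ref{thm:null}, the non-optimal coupling of \cite[Theorem 1.5]{BHaP} becomes optimal after truncation. Theorem \ref{thm:null} adds that this happens for every prescribed cost and with smooth marginals. Theorem \ref{thm:cantor} exhibits a second obstruction, which neither reweighting nor the removal of a small amount of mass can cure. For Skorokhod embeddings, two equivalent solutions of which only one is optimal were constructed for a particular Borel reward in \cite[Proposition 7.4]{BNS}.

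Section \ref{sec:main} contains the statements, and Section \ref{sec:generic} collects auxiliary results whose proofs are given in the appendix. The five theorems are proved in Sections \ref{sec:null}--\ref{sec:logc}, and the remaining statements in Section \ref{sec:rest}.

\section{Main results}\label{sec:main}

\subsection{Notation}
Throughout we fix $p\ge1$ and a continuous function $c:\R^d\times\R^d\to\R$ such that $|c(x,y)|\le C(1+|x|^p+|y|^p)$ for some $C$. Unless called signed, measures are finite and non-negative with finite $p$th moment. We do not always normalise them, as the properties in \eqref{eq:chain} are invariant under multiplication by a constant. We write $\preceq_c$ for the convex order, $W_p$ for the Wasserstein distance and $B(x,r)$ for closed balls.

A measure $\alpha$ on $\R^d\times\R^d$ has marginals $\alpha^1,\alpha^2$ and disintegration $(\alpha_x)$. A set $\Gamma\subseteq\R^d\times\R^d$ has projections $\Gamma^1,\Gamma^2$ and sections $\Gamma_x$. We call $\pi$ a \emph{martingale measure} if $\pi\in\M(\pi^1,\pi^2)$. For $\alpha,\alpha'$ with the same marginals we set
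\[
\epsilon_{\alpha,\alpha'}:=\int\Big|\int y\,\alpha_x(dy)-\int y\,\alpha'_x(dy)\Big|\,\alpha^1(dx).
\]

\begin{definition}
A \emph{competitor} of $\alpha$ is a measure $\alpha'$ with the same marginals and $\epsilon_{\alpha,\alpha'}=0$. A set $\Gamma$ is \emph{finitely optimal} if $\int c\,d\alpha\le\int c\,d\alpha'$ whenever $\alpha$ is finitely supported on $\Gamma$ and $\alpha'$ is a competitor of $\alpha$. It is \emph{rigid} if in this situation always $\alpha'=\alpha$. A measure is finitely optimal if it is concentrated on a finitely optimal Borel set.
\end{definition}

A rigid set is finitely optimal for all cost functions at once. We call $c$ \emph{trivial} if $c(x,\cdot)-c(x',\cdot)$ is affine for all $x,x'$. In this case all elements of $\M(\mu,\nu)$ have the same cost. The costs $\pm|x-y|^q$ with $q>0$ are non-trivial unless $q=2$.

\subsection{Optimality is not determined by null sets}

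\begin{theorem}\label{thm:null}
Let $d\ge2$ and let $c$ be non-trivial. Then there exist a martingale measure $\pi$ and a Borel function $w:\R^d\to(0,1]$ such that $w(x)\,\pi(dx,dy)$ is optimal, while $\pi$ is not. The marginals of both measures have compactly supported $C^\infty$ densities. In particular $\pi$ is finitely optimal but not optimal.
\end{theorem}

Thus no criterion which involves only the cost and the null sets of a coupling can characterise optimality. Together with the known result on the line we obtain:

\begin{corollary}\label{cor:dich}
The following are equivalent:
\begin{enumerate}[(i)]
\item every finitely optimal martingale measure is optimal;
\item every martingale measure equivalent to an optimal one is optimal;
\item $d=1$ or $c$ is trivial.
\end{enumerate}
\end{corollary}

The idea behind Theorem \ref{thm:null} is the following. Two starting points would profit from exchanging targets, but a hyperplane keeps their targets slightly apart. The exchange becomes possible if one of them borrows a little mass from a third starting point. That point is in turn separated from the first two and has to borrow from a fourth, and so on. In the plane the amounts borrowed can be made summable. The infinite exchange is then admissible, although no finite part of it is.

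\subsection{A sharp monotonicity principle}
The next definition is modelled on the estimate in \cite[Theorem 2.8]{Wie}.

\begin{definition}
A set $\Gamma$ is \emph{robustly finitely optimal} if for every $\delta>0$ there is $K<\infty$ such that
\[
\int c\,d\alpha\le\int c\,d\alpha'+K\epsilon_{\alpha,\alpha'}+\delta
\]
for every finitely supported probability measure $\alpha$ on $\Gamma$ and every $\alpha'$ with the same marginals.
\end{definition}

\begin{theorem}\label{thm:robust}
A martingale measure is equivalent to an optimal martingale measure if and only if it is concentrated on the union of an increasing sequence of robustly finitely optimal Borel sets.
\end{theorem}

This is the strongest necessary condition for optimality that can be expressed through the cost and null sets. It remains to compare it with finite optimality.

\subsection{Finite optimality and reweighting: non-degenerate kernels}

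\begin{assumption}\label{ass:count}
There are countably many affine subspaces $E_1,E_2,\dots$ of $\R^d$ such that, for $\pi^1$-a.e.\ $x$, the affine hull of $\supp(\pi_x)$ is one of them.
\end{assumption}

The main case is that of kernels which are not carried by hyperplanes. The assumption also holds if either marginal is concentrated on a countable set.

\begin{theorem}\label{thm:count}
For a martingale measure $\pi$ satisfying Assumption \ref{ass:count} the following are equivalent:
\begin{enumerate}[(i)]
\item $\pi$ is finitely optimal;
\item there are Borel sets $A_1\subseteq A_2\subseteq\cdots$, whose union carries $\pi^1$, such that each $\pi|_{A_n\times\R^d}$ is optimal;
\item $w(x)\,\pi(dx,dy)$ is optimal for some Borel function $w:\R^d\to(0,1]$;
\item $\pi$ is equivalent to an optimal martingale measure.
\end{enumerate}
\end{theorem}

The sets $A_n$ are explicit, which gives the following verification result. It does not require irreducibility.

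\begin{corollary}\label{cor:elliptic}
Let $\pi$ be a compactly supported martingale measure with $\mathrm{Cov}(\pi_x)\ge\lambda I$ for some $\lambda>0$ and $\pi^1$-a.e.\ $x$. Then $\pi$ is optimal if and only if it is finitely optimal.
\end{corollary}

\subsection{Finite optimality and reweighting: the general case}
Assumption \ref{ass:count} cannot be removed for any non-trivial cost.

\begin{theorem}\label{thm:cantor}
Let $d\ge2$ and let $c$ be non-trivial. Then there exist $\tau>0$ and a martingale measure $\pi$ with compact rigid support, such that every optimal martingale measure has a null set of $\pi$-measure at least $\tau$. In particular $\pi$ is finitely optimal, but it is neither equivalent to an optimal martingale measure nor a total variation limit of such measures.
\end{theorem}

Apart from two starting points, this coupling moves mass along the boundaries of nested convex sets indexed by a Cantor set. Finitely many of these can be peeled off from the outside, which gives rigidity. Their spacing, however, oscillates on all scales, and this forces every approximate dual solution to blow up. The geometry is reminiscent of the nested convex sets in \cite{dF}, which are not the sublevel sets of any convex function. The marginals in Theorem \ref{thm:cantor} are singular. We do not know whether the second implication in \eqref{eq:chain} can be reversed when $\pi^2$ has a density.

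\subsection{Sufficiency for log-concave targets}
We finally give a condition which involves only the marginals. Let $m$ be the barycentre of $\nu$, and let $\nu_\theta$ be the image of $\nu$ under $y\mapsto m+\theta(y-m)$.

\begin{theorem}\label{thm:logc}
Let $\nu$ have a log-concave density on $\R^d$ and assume that
\begin{align}\label{eq:strict}
\mu\preceq_c\nu_\theta\quad\text{for some }\theta\in(0,1).
\end{align}
Then $\pi\in\M(\mu,\nu)$ is optimal if and only if it is finitely optimal.
\end{theorem}

\begin{corollary}\label{cor:gauss}
The same equivalence holds for all Gaussian measures $\mu\preceq_c\nu$ on $\R^d$.
\end{corollary}

For probability measures, \eqref{eq:strict} says that some martingale coupling dominates $(1-\theta)\,\mu\otimes\nu$. Conditions of this type are used to prove stability in \cite[Theorem 1.10]{Erc} and \cite{MW}. Wherever stability holds along all approximating pairs, the argument of \cite{Wie} yields sufficiency. For unbounded marginals, however, \eqref{eq:strict} alone is not enough, and neither is log-concavity:

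\begin{proposition}\label{prop:sharp}
Let $d\ge2$. There exist a bounded continuous cost and a finitely optimal $\pi\in\M(\mu,\nu)$ which is not optimal, where one can arrange either of the following:
\begin{enumerate}[(i)]
\item $\nu$ is the standard Gaussian measure;
\item \eqref{eq:strict} holds and $\nu$ has a finite moment of any prescribed order $p$.
\end{enumerate}
\end{proposition}

\section{Generic duality, approximation and separation results}\label{sec:generic}

The results of this section are proved in the appendix, except for Lemma \ref{lem:richter}, which is classical. A \emph{slack function} is a non-negative function of the form
\[
g(x,y)=c(x,y)+\psi(y)-\ell_x(y),\qquad \ell_x(y)=\varphi(x)+h(x)\cdot(y-x),
\]
where $h$ is bounded and continuous, and $\varphi,\psi$ are continuous with growth of order at most $p$. Lemma \ref{lem:dual} is a version of the duality theorem of \cite{BHP13}. Lemma \ref{lem:weight}(i) is the known necessity of finite optimality, proved as in \cite{Zaev}.

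\begin{lemma}\label{lem:dual}
A measure $\beta$ has minimal cost among its competitors if and only if $\inf_g\int g\,d\beta=0$, where $g$ runs through the slack functions.
\end{lemma}

\begin{lemma}\label{lem:lp}
If $F$ is a finite subset of a finitely optimal set, then there are affine functions $(\ell_x)_{x\in F^1}$ with
\begin{align}\label{eq:lp}
\ell_{x'}(y)-\ell_x(y)\le c(x',y)-c(x,y)\qquad\text{for all }(x,y)\in F,\ x'\in F^1.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:weight}
Let $\pi$ be a martingale measure.
\begin{enumerate}[(i)]
\item If $\pi$ is optimal, then there are slack functions with $g_n\to0$ $\pi$-a.e., and $\pi$ is finitely optimal.
\item Let $\emptyset=A_0\subseteq A_1\subseteq\cdots$ be Borel sets whose union carries $\pi^1$. If each $\pi|_{A_n\times\R^d}$ is optimal, then $w(x)\,\pi(dx,dy)$ is optimal for some Borel $w:\R^d\to(0,1]$ which is constant on each $A_n\setminus A_{n-1}$.
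\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{Ric}, see also \cite{BT}]\label{lem:richter}
Let $Z$ be a random element with values in a measurable set $A$ almost surely, and let $f(Z)$ be an integrable random vector in $\R^m$. Then $\E f(Z)$ is a finite convex combination of values $f(z)$ with $z\in A$.
\end{lemma}

The next lemma adapts \cite[Lemmas 3.1 and 3.4]{Wie}, the second of which builds on \cite{GO}.

\begin{lemma}\label{lem:approx}
Let $\beta$ be a probability measure concentrated on a Borel set $\Gamma$, let $\beta'$ be a competitor of $\beta$, and let $f_1,f_2,\ldots$ be $\beta$-integrable. Then there are finitely supported probability measures $\alpha_n,\alpha_n'$ with the same marginals such that
\begin{enumerate}[(i)]
\item $\supp(\alpha_n)\subseteq\Gamma$, and $\int f_k\,d\alpha_n=\int f_k\,d\beta$ for $k\le n$;
\item $\alpha_n\to\beta$ and $\alpha_n'\to\beta'$ in $W_p$, and $\epsilon_{\alpha_n,\alpha_n'}\to0$;
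\item $\alpha_n$ is a martingale measure if $\beta$ is.
\end{enumerate}
\end{lemma}

The last two lemmas are used in the counterexamples.

\begin{lemma}\label{lem:peel}
Let $Q_0,\dots,Q_N\subseteq\R^d$ be Borel sets. Assume that for $1\le n\le N$ some affine function $H_n$ is strictly positive on $Q_n$ and strictly negative on $Q_0\cup\dots\cup Q_{n-1}$. If $\alpha_n$ is concentrated on $Q_n\times Q_n$, then every competitor of $\sum_n\alpha_n$ has the form $\sum_n\alpha'_n$, where $\alpha_n'$ is a competitor of $\alpha_n$.
\end{lemma}

\begin{lemma}\label{lem:seed}
Let $d\ge2$ and let $c$ be non-trivial. Then there are points $x_0,x_1,a,b$ and an affine function $H$ with $H(x_0)<0<H(x_1)$ and $H(a)=H(b)=0$, such that $z:=(a+b)/2$ and $f:=c(x_0,\cdot)-c(x_1,\cdot)$ satisfy
\[
\kappa:=f(z)-\tfrac12\big(f(a)+f(b)\big)>0.
\]
\end{lemma}

All our notions are invariant under an affine change of coordinates applied to both $x$ and $y$. We may therefore prescribe $z$ and $H$ in Lemma \ref{lem:seed}, subject to $H(z)=0$, and assume that $x_0,x_1,a,b$ are as close to $z$ as we like. In the constructions below $u$ and $v$ denote the first two coordinates on $\R^d$, and $(u,v)$ stands for $(u,v,0,\dots,0)$.

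\section{Proof of Theorem \ref{thm:null}}\label{sec:null}

We apply Lemma \ref{lem:seed} with $z=(2,10)$, $H=u-2$ and $x_0,x_1,a,b\in B(z,1/4)$. The construction depends on a small parameter $\tau\in(0,1/50)$.

\subsection{An infinite exchange between atoms}
Put $z_1:=z$, $\theta_1:=1/2$ and $\lambda_1:=\tau$. For $n\ge2$ let
\[
s_n:=2^{-n},\quad z_n:=(s_n,s_n^2),\quad b_n:=(3,6s_n-s_n^2),\quad\theta_n:=s_n/20,\quad\lambda_n:=\tau s_n^2 .
\]
Thus $b_n$ lies on the tangent to the parabola $v=u^2$ at $z_n$. Set $b_1:=b+\tau(b_2-z)$ and define $a_n$ for $n\ge1$ by
\begin{align}\label{eq:cross}
(1-\theta_n)a_n+\theta_nb_n=(1-\lambda_n)z_n+\lambda_nb_{n+1}.
\end{align}
In particular $a_1=a+\tau(b_2-z)$. For $n\ge2$ we denote the point \eqref{eq:cross} by $x_n$.

Define weights by $t_1:=1$ and $t_{n+1}:=\lambda_nt_n/\theta_{n+1}$. Then $t_2=80\tau$ and $t_{n+1}=40\tau s_nt_n$ for $n\ge2$. Hence $\sum_{n\ge2}t_n=O(\tau)$, and $t_n$ decays faster than any geometric sequence. Finally let
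\[
y_0:=x_0+\sum_{n\ge1}t_n(x_0-z_n),\qquad y_1:=2x_1-\tfrac12(a_1+b_1).
\]
As $\tau\to0$ we have $y_i\to2x_i-z$ for $i=0,1$, and all points defined so far stay in a fixed bounded set.

We attach two measures to each starting point $x_n$. For $n\ge1$ these are
\begin{align*}
\rho_n&:=t_n\big((1-\theta_n)\delta_{a_n}+\theta_n\delta_{b_n}\big)+\one_{\{n=1\}}\delta_{y_1},\\
\rho_n'&:=t_n\big((1-\lambda_n)\delta_{z_n}+\lambda_n\delta_{b_{n+1}}\big)+\one_{\{n=1\}}\delta_{y_1},
\end{align*}
while
\[
\rho_0:=\delta_{y_0}+\sum_{n\ge1}t_n\delta_{z_n},\qquad
\rho_0':=\delta_{y_0}+\tfrac12\delta_{b_1}+\sum_{n\ge1}t_n\big(\lambda_n\delta_{z_n}+(1-\theta_n)\delta_{a_n}\big).
\]
Since $\lambda_nt_n=\theta_{n+1}t_{n+1}$, we have $\sum_{n\ge0}\rho_n=\sum_{n\ge0}\rho_n'$. Each $\rho_n$ has barycentre $x_n$. By \eqref{eq:cross}, $\rho_n'$ has the same mass and barycentre as $\rho_n$ for $n\ge1$, and hence also for $n=0$. Replacing every $\rho_n$ by $\rho_n'$ changes the cost by
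\begin{align}\label{eq:gain}
\begin{split}
\sum_{n\ge0}\int c(x_n,y)\,(\rho_n'-\rho_n)(dy)
&=\sum_{n\ge1}\int\big(c(x_n,y)-c(x_0,y)\big)\,(\rho_n'-\rho_n)(dy)\\
&=-\kappa+o(1)
\end{split}
\end{align}
as $\tau\to0$. Indeed, $\rho_1'-\rho_1\to\delta_z-\frac12(\delta_a+\delta_b)$, and the terms with $n\ge2$ add up to $O(\tau)$.

Next we separate the measures $\rho_n$ by hyperplanes. Set $\eta_1:=\tau/2$ and $H_1:=u-2-\eta_1$. For $n\ge2$ set
\[
\eta_n:=\tau s_n^3/2,\qquad T_n:=2s_nu-s_n^2-v,\qquad H_n:=T_n+\eta_n(u-2).
\]
Note that $|\nabla H_n|\le2$. We say that $a_k,b_k,z_k$ have \emph{index} $k$, and that $y_0,y_1$ have index $1$.

\begin{lemma}\label{lem:sep}
For small $\tau$ and all $n\ge1$, we have $H_n\ge\eta_n$ at the atoms of $\rho_n$, and $H_n\le-\eta_k$ at every atom of $\rho_0+\dots+\rho_{n-1}$ with index $k$.
\end{lemma}

\begin{proof}
For $n=1$ we have $H_1(a_1)=H_1(b_1)=\eta_1=-H_1(z_1)$ and $H_1(z_k)\le-1$ for $k\ge2$. Moreover $H_1(y_i)\to2H(x_i)$ as $\tau\to0$. This settles the case $n=1$.

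Let $n\ge2$. For small $\tau$ the atoms of index $1$ lie in $B(z,1)$, where $H_n\le-7$. For the other atoms we use the identity
\begin{align}\label{eq:T}
T_n-T_k=(s_n-s_k)(2u-s_n-s_k),\qquad k\ge2.
\end{align}
As $T_k(z_k)=T_k(b_k)=0$, it gives $2s_n\le T_n(b_{n+1})\le3s_n$. Then \eqref{eq:cross} yields
\[
4\eta_n\le T_n(a_n)\le8\eta_n,\qquad \tfrac{17}{20}s_n\le u(a_n)\le1 .
\]
Hence $H_n(a_n)\ge2\eta_n$, $H_n(b_n)=\eta_n$ and $H_n(z_n)\le-\eta_n$. For $k\ge2$ with $k\neq n$,
\[
H_n(z_k)\le T_n(z_k)=-(s_n-s_k)^2\le-s_k^2/4\le-\eta_k.
\]
Finally let $2\le k<n$ and $y\in\{a_k,b_k\}$. Then $s_k-s_n\ge s_k/2$ and $2u(y)-s_n-s_k\ge s_k/5$. By \eqref{eq:T},
\[
H_n(y)\le8\eta_k-s_k^2/10+\eta_n\le-\eta_k .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:null} with smooth marginals}
Let $U$ be a random vector with a symmetric $C^\infty$ density supported in $B(0,1)$. In $\rho_n$ and $\rho_n'$ replace each $\delta_y$ by the law of $y+(\eta_k/4)U$, where $k$ is the index of $y$. Call the results $\nu_n$ and $\nu_n'$. Then $\sum_n\nu_n=\sum_n\nu'_n$. By Lemma \ref{lem:sep}, $\nu_n$ is concentrated on
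\begin{align}\label{eq:Q}
Q_n:=\{H_n>0\}\cap\bigcap_{j>n}\{H_j<0\},
\end{align}
where $H_0:=1$.

We also smooth the starting points. After normalisation, $\nu_n$ is the law of $Y+r(Y)U$, where $\E Y=x_n$, $r(Y)>0$ and $Y$ is independent of $U$. Conditioning on $U$ shows that this law dominates that of $x_n+rU$ in convex order whenever $0\le r\le\E r(Y)$. The same applies to $\nu'_n$. Take $r_n:=\eta_{n+1}/4$ for $n\ge1$ and $r_0\in(0,\tau)$ small enough. Then
\[
\mu_n:=\rho_n(\R^d)\,\mathrm{Law}(x_n+r_nU)
\]
satisfies $\mu_n\preceq_c\nu_n$ and $\mu_n\preceq_c\nu_n'$. By \cite{Str} and compactness we can choose an optimal $\pi_n\in\M(\mu_n,\nu_n)$ and some $\pi_n'\in\M(\mu_n,\nu_n')$. Set $\pi:=\sum_n\pi_n$ and $\pi':=\sum_n\pi_n'$.

These are martingale measures with the same marginals. The smoothing moves each point by at most $\tau$, and $c$ is uniformly continuous on bounded sets. So \eqref{eq:gain} gives $\int c\,d\pi'-\int c\,d\pi=-\kappa+o(1)$, and $\pi$ is not optimal for small $\tau$.

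Strict affine inequalities are preserved under taking barycentres, so $\pi_n$ is concentrated on $Q_n\times Q_n$. The restriction of $\pi$ to $(Q_0\cup\dots\cup Q_N)\times\R^d$ is thus $\pi_0+\dots+\pi_N$, which is optimal by Lemma \ref{lem:peel}. Lemma \ref{lem:weight}(ii) provides $w_n\in(0,1]$ such that $\sum_nw_n\pi_n$ is optimal, and then $\pi$ is finitely optimal by Lemma \ref{lem:weight}(i).

Finally, each of the four marginals is a series of rescaled copies of the density of $U$. For each $n\ge2$ it has at most three terms, of mass at most $t_n$ and radius at least $\eta_{n+1}/4$. The radii decay geometrically and the masses faster than geometrically, so the series converge in $C^k$ for every $k$. \qed

\section{Proofs of Theorems \ref{thm:robust} and \ref{thm:count}}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
Let $\pi$ be equivalent to an optimal martingale measure. By Lemma \ref{lem:weight}(i) there are slack functions $g_j\to0$ $\pi$-a.e. By Egorov's theorem the convergence is uniform on each of an increasing sequence of Borel sets $\Gamma_n$ whose union carries $\pi$. Given $n$ and $\delta$, choose $g=g_j$ with $g\le\delta$ on $\Gamma_n$, and let $h$ be the associated bounded function. If $\alpha$ is a finitely supported probability measure on $\Gamma_n$ and $\alpha'$ has the same marginals, then
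\[
\int c\,d(\alpha-\alpha')=\int g\,d(\alpha-\alpha')+\int h(x)\cdot y\,d(\alpha-\alpha')\le\delta+\|h\|_\infty\,\epsilon_{\alpha,\alpha'} .
\]

Conversely, let $\pi$ be concentrated on the increasing union of robustly finitely optimal Borel sets $\Gamma_n$, which we may assume to have positive measure. Let $\beta$ be the normalised restriction of $\pi$ to $\Gamma_n$ and let $\beta'$ be a competitor. Passing to the limit along the measures of Lemma \ref{lem:approx} gives $\int c\,d\beta\le\int c\,d\beta'+\delta$ for every $\delta>0$. By Lemma \ref{lem:dual} there are thus slack functions with $\int_{\Gamma_n}g_n\,d\pi\le2^{-n}$. Hence $G:=\sum_ng_n$ is finite $\pi$-a.e.

We now use the theorem of \cite{DMW}: if a probability measure admits an equivalent martingale measure, then it admits one with bounded density. Applied to the normalisation of $(1+G)^{-1}\pi$, this yields a martingale measure $\tilde\pi$ equivalent to $\pi$ with $\int G\,d\tilde\pi<\infty$ and finite $p$th moment. Then $\int g_n\,d\tilde\pi\to0$, so $\tilde\pi$ is optimal by Lemma \ref{lem:dual}.
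\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Lemma \ref{lem:weight} gives (ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i). To show (i)$\Rightarrow$(ii), let $\Gamma$ be a finitely optimal Borel set carrying $\pi$. Let $A_{n,j}$ be the set of $x\in B(0,n)$ such that $\pi_x$ has barycentre $x$, $\pi_x(\Gamma_x\cap E_j)=1$, and
\begin{align}\label{eq:nondeg}
\int_{B(0,n)}\big(e\cdot(y-x)\big)^+\,\pi_x(dy)\ge\frac1n\quad\text{for all unit vectors $e$ parallel to $E_j$.}
\end{align}
The left-hand side is continuous in $e$, so these sets are Borel. If $\supp(\pi_x)$ spans $E_j$, then $\int(e\cdot(y-x))^+\,\pi_x(dy)>0$ for each such $e$, and \eqref{eq:nondeg} holds for large $n$ by Dini's theorem. Hence $A_n:=\bigcup_{j\le n}A_{n,j}$ increases to a set of full measure. We fix $n$, replace $\pi$ by its normalised restriction to $A_n\times\R^d$, and prove that it is optimal.

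Let $x\in A_{n,j}$. By \eqref{eq:nondeg} and compactness of the unit sphere, there is a finite set $F_x\subseteq\Gamma_x\cap E_j\cap B(0,n)$ with $\max_{y\in F_x}e\cdot(y-x)>1/(2n)$ for all $e$ as above. If $E_j$ is a point, we take $F_x=\{x\}$. In either case the convex hull of $F_x$ contains $E_j\cap B(x,1/(2n))$.

Fix $0<\delta\le1/(4n)$. Partition $A_n$ into finitely many Borel sets of diameter at most $\delta$, each contained in some $A_{n,j}$. Choose a point in each piece, let $S$ be the set of these points, and let $s(x)\in S$ be the point in the piece containing $x$. Put
\[
\omega:=\sup\big\{|c(x,y)-c(x',y)|:\ x,x',y\in B(0,n),\ |x-x'|\le\delta\big\}.
\]
Given $\pi'\in\M(\pi^1,\pi^2)$, glue the two couplings along their second marginal to obtain $(X,Y)\sim\pi$ and $(X',Y)\sim\pi'$. By the martingale property,
\begin{align}\label{eq:balance}
\E\big[(\one_{\{s(X')=s\}}-\one_{\{s(X)=s\}})\,(1,Y)\big]=0\qquad\text{for all }s\in S.
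\end{align}
Define
\[
R(x,y,x'):=c(s(x'),y)-c(x,y)+\omega\,(1+4n|y-x|).
\]
By Lemma \ref{lem:richter} there are finitely many triples $(x_i,y_i,x_i')$ and convex weights $m_i$ which reproduce the expectations \eqref{eq:balance} as well as $\E R(X,Y,X')$. We may require that $x_i'\in A_n$, that $(x_i,y_i)\in\Gamma$, and that $(x_i,y_i)\in A_{n,j}\times E_j$ for some $j=j(i)$.

Apply Lemma \ref{lem:lp} to the finite set consisting of all $(x_i,y_i)$ and all $\{x\}\times F_x$, where $x\in S$ or $x$ is one of the $x_i$. Fix $i$ and let $D:=\ell_{x_i}-\ell_{s(x_i)}$. By \eqref{eq:lp}, $D\le\omega$ on $F_{s(x_i)}$ and $D\ge-\omega$ on $F_{x_i}$. Both convex hulls contain $E_j\cap B(x_i,1/(4n))$, so $|D|\le\omega$ there. As $D$ is affine, $D(y_i)\le\omega(1+4n|y_i-x_i|)$. Adding \eqref{eq:lp} for the pair $(x_i,y_i)$ and the point $s(x_i')$ gives
\[
\ell_{s(x_i')}(y_i)-\ell_{s(x_i)}(y_i)\le R(x_i,y_i,x_i').
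\]
We average with the weights $m_i$. The left-hand side vanishes by \eqref{eq:balance}, so $\E R(X,Y,X')\ge0$. Letting $\delta\to0$, dominated convergence yields $\int c\,d\pi\le\int c\,d\pi'$.
\end{proof}

\section{Proof of Theorem \ref{thm:cantor}}

We now apply Lemma \ref{lem:seed} with $z=(\frac14,\frac14)$, $H=1-2u-2v$ and $x_0,x_1,a,b\in B(z,1/20)$. Write $e_1=(1,0)$ and $e_2=(0,1)$, and set
\[
M:=1+2\max_{|x|,|y|\le1}|c(x,y)|,\qquad\delta:=\min(1,\kappa/8).
\]

\subsection{Construction of the coupling}
For $\tau>0$ let $a_1:=a-\tau z$ and $b_1:=b-\tau z$. Their midpoint is $(1-\tau)z$, and $H(a_1)=H(b_1)=\tau$. Define
\[
\rho_0:=\delta_z+\tau\delta_{e_1}+\tau\delta_{e_2}+\delta_{y_0},\qquad\rho_1:=\tfrac12(\delta_{a_1}+\delta_{b_1})+\delta_{y_1},
\]
where $y_i$ is chosen so that $\rho_i$ has barycentre $x_i$. Then $y_i\to2x_i-z$ as $\tau\to0$. We fix $\tau\le1/10$ so small that
\begin{itemize}
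\item $a_1,b_1,y_0,y_1\in B(z,1/8)$;
\item $H-\tau/2$ is negative at the atoms of $\rho_0$ and positive at those of $\rho_1$;
\item $f(z)-\frac12(f(a_1)+f(b_1))\ge\frac34\kappa$ and $\kappa/(4\tau)-6M\ge4M\cdot50^3$.
\end{itemize}

Consider the digits $d_0=(0,0)$, $d_1=(1,11)$, $d_2=(12,12)$ and the Cantor set
\[
\Xi:=\Big\{\sum_{k\ge1}50^{-k}d_{i_k}:\ i_k\in\{0,1,2\}\Big\}\subseteq[0,\tfrac14]^2 .
\]
We order $\Xi$ lexicographically by digits, and let $\lambda$ be the probability measure on $\Xi$ under which the digits are independent and uniform. If $\xi<\xi'$ first differ in position $k$, with digits $d_i$ and $d_j$, then $12/49<1/4$ gives
\begin{align}\label{eq:digits}
\big|50^k(\xi'-\xi)-(d_j-d_i)\big|_\infty\le\tfrac14 .
\end{align}
In particular both coordinates of $\xi'-\xi$ are at least $\frac34\,50^{-k}$.

For $\xi=(s,t)\in\Xi$ and $i=1,2$ put
\[
y_\xi:=-\frac{(s,t)}{1-s-t},\qquad x^i_\xi:=\frac{e_i+y_\xi}2 .
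\]
The points $x_0,x_1,x^1_\xi,x^2_\xi$ are pairwise distinct, since $\xi\mapsto y_\xi$ is injective and the signs of the coordinates distinguish the two families from each other and from $x_0,x_1$. Our martingale measure is
\[
\pi:=\delta_{x_0}\otimes\rho_0+\delta_{x_1}\otimes\rho_1+\int_\Xi\sum_{i=1}^2\delta_{x^i_\xi}\otimes(\delta_{e_i}+\delta_{y_\xi})\,\lambda(d\xi).
\]
Its support $\Gamma$ consists of the pairs in this formula and is a compact subset of $B(0,1)\times B(0,1)$.

\begin{lemma}
The set $\Gamma$ is rigid.
\end{lemma}

\begin{proof}
Let $\alpha$ be finitely supported on $\Gamma$ and let $\alpha'$ be a competitor. Let $\xi=(s,t)$ be the largest parameter for which $\alpha^1$ charges $x^1_\xi$ or $x^2_\xi$. The affine function $G:=v+t(1-u-v)$ vanishes at $e_1$ and is positive at $e_2$ and on $B(z,1/8)$. For $\xi'=(s',t')$ it satisfies $G(y_{\xi'})=(t-t')/(1-s'-t')$. So $G\ge0$ on $\supp(\alpha^2)$, with equality only at $e_1$ and $y_\xi$.

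If $x^1_\xi$ is charged, then $G$ integrates to zero against the kernel of $\alpha$ at this point, and hence against that of $\alpha'$. Both kernels therefore live on $\{e_1,y_\xi\}$. As they have the same barycentre, they agree. The function $u+s(1-u-v)$ gives the same conclusion at $x^2_\xi$.

Subtract these common parts and repeat until only the starting points $x_0$ and $x_1$ are left. Lemma \ref{lem:peel}, applied with $H-\tau/2$, shows that the remaining kernels agree as well.
\end{proof}

\subsection{Blow-up of approximate dual solutions}

\begin{lemma}\label{lem:blow}
Every slack function $g$ satisfies $\pi(g>\delta)\ge\tau$.
\end{lemma}

\begin{proof}
Assume that $\pi(g>\delta)<\tau$. Then $g\le\delta$ at the seven atoms of $\pi$. Call $\xi$ \emph{good} if $g\le\delta$ at the four pairs $(x^i_\xi,e_i)$ and $(x^i_\xi,y_\xi)$. The remaining parameters have $\lambda$-measure less than $1/10$. If $(x,y)\in\Gamma$ and $g(x,y)\le\delta$, then $g\ge0$ implies
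\begin{align}\label{eq:key}
\ell_{x'}(y)-\ell_x(y)\le c(x',y)-c(x,y)+\delta\le M\qquad\text{for all }x'\in\Gamma^1.
\end{align}
We only use \eqref{eq:key} and continuity of $x\mapsto\ell_x$, so we may subtract $\ell_{x_0}$ from all $\ell_x$ and assume $\ell_{x_0}=0$. Then for $x\in\Gamma^1$ we have $\ell_x\le M$ at $z$, $e_1$ and $e_2$. Also $\ell_x(y)\ge-M$ for all $(x,y)$ as in \eqref{eq:key}.

Write $\ell^i_\xi$ for the affine function attached to $x^i_\xi$. For good $\xi$ we have $|\ell^i_\xi(e_i)|\le M$, and we set
\[
L(\xi):=-\ell^1_\xi(e_2),\qquad N(\xi):=-\ell^2_\xi(e_1).
\]
By continuity $L$ is bounded. We derive a contradiction by showing that it is not. For an affine function $\ell$ and $\xi=(s,t)$ we use the notation
\begin{align}\label{eq:hat}
\hat\ell(\xi):=(1-s-t)\,\ell(y_\xi)=\ell(0)-s\,\ell(e_1)-t\,\ell(e_2).
\end{align}

\emph{Step 1: $L(\xi)\ge4M\cdot50^3$ for all good $\xi$.} Let $\ell:=\ell_{x_1}$. By \eqref{eq:key}, $\ell(z)\le-f(z)+\delta$, while $\ell\ge-f-\delta$ at $a_1$ and $b_1$. Therefore $\ell((1-\tau)z)-\ell(z)\ge\kappa/2$. Extrapolating to the origin,
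\[
\ell(0)=\ell((1-\tau)z)+\frac{1-\tau}{\tau}\big(\ell((1-\tau)z)-\ell(z)\big)\ge\frac{\kappa}{4\tau}-M.
\]
By \eqref{eq:key} and \eqref{eq:hat} it follows that $\hat\ell^1_\xi(\xi)\ge\hat\ell(\xi)-M\ge\kappa/(4\tau)-3M$. On the other hand,
\[
\tfrac12\ell^1_\xi(0)+\tfrac14\ell^1_\xi(e_1)-\tfrac14L(\xi)=\ell^1_\xi(z)\le M
\]
gives $\ell^1_\xi(0)\le\frac12L(\xi)+\frac52M$. Hence $\hat\ell^1_\xi(\xi)\le(\frac12+t)L(\xi)+3M$. The claim follows from the choice of $\tau$.

\emph{Step 2: comparison of two good parameters.} Let $\xi<\xi'$ be good and write $\xi'-\xi=(\Delta s,\Delta t)$. For $i,j\in\{1,2\}$ the function $D:=\hat\ell^j_{\xi'}-\hat\ell^i_\xi$ satisfies $D(\xi)\le M$ and $D(\xi')\ge-M$ by \eqref{eq:key}. By \eqref{eq:hat}, the increment of $\hat\ell^1_\xi$ from $\xi$ to $\xi'$ equals $L(\xi)\Delta t$ up to an error of at most $M/4$. The increment of $\hat\ell^2_\xi$ equals $N(\xi)\Delta s$ up to the same error, and likewise for the functions attached to $\xi'$. Consequently
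\begin{align}
N(\xi')\,\Delta s&\ge L(\xi)\,\Delta t-3M,\label{eq:LN}\\
L(\xi')\,\Delta t&\ge N(\xi)\,\Delta s-3M,\label{eq:NL}\\
L(\xi')\,\Delta t&\ge L(\xi)\,\Delta t-3M.\label{eq:LL}
\end{align}

\emph{Step 3: good parameters on every scale.} A \emph{$k$-block} is a subset of $\Xi$ obtained by fixing the first $k-1$ digits. Call it \emph{full} if each of the three $(k+1)$-blocks inside it contains a good point. In a block which is not full, at least a third of the mass is not good.

Let $I_3$ be the first full $3$-block, and let $I_{k+1}$ be the first full $(k+1)$-block lying entirely after $I_k$. If this procedure stopped, then $\Xi$ would be the disjoint union of the blocks chosen so far and of blocks which are not full. This would give $1\le\sum_{k\ge3}3^{1-k}+\frac3{10}$, which is false. So all $I_k$ exist. Choose good points $\xi_k<\xi_k'<\xi_k''$ in the three sub-blocks of $I_k$.

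\emph{Step 4: $L(\xi_k)\ge4M\cdot50^k$ for all $k\ge3$.} The case $k=3$ is Step 1. Assume the claim for $k$. By \eqref{eq:digits}, the step from $\xi_k$ to $\xi_k'$ has $50^k\Delta t\ge\frac{43}4$ and $50^k\Delta s\le\frac54$. Thus \eqref{eq:LN} gives
\[
N(\xi_k')\ge32M\cdot50^k.
\]
The step from $\xi_k'$ to $\xi_k''$ has $50^k\Delta s\ge\frac{43}4$ and $50^k\Delta t\le\frac54$. Thus \eqref{eq:NL} gives
\[
L(\xi_k'')\ge272M\cdot50^k.
\]
The step from $\xi_k''$ to $\xi_{k+1}$ has $50^k\Delta t\ge\frac34$. Thus \eqref{eq:LL} gives
\[
L(\xi_{k+1})\ge268M\cdot50^k\ge4M\cdot50^{k+1}.
\]
Hence $L$ is unbounded, which is the desired contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cantor}]
Let $\tilde\pi$ be an optimal martingale measure. By Lemma \ref{lem:weight}(i) there are slack functions $g_n\to0$ $\tilde\pi$-a.e. The set $\limsup_n\{g_n>\delta\}$ is $\tilde\pi$-null, and has $\pi$-measure at least $\tau$ by Lemma \ref{lem:blow}.
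\end{proof}

\section{Proof of Theorem \ref{thm:logc}}\label{sec:logc}

Necessity is Lemma \ref{lem:weight}(i). For sufficiency we may assume that $\mu$ and $\nu$ are centred probability measures. Let $\pi\in\M(\mu,\nu)$ be concentrated on a finitely optimal set $\Gamma$, and let $\pi'\in\M(\mu,\nu)$. We show that the dual solutions of finite approximations have slopes of order about $e^r$, outside a set whose mass is much smaller than $e^{-r}$. The symbol $\lesssim$ hides constants which do not depend on the integers $r$ and $n$ below.

\subsection{A tail estimate}
The density of $\nu$ is proportional to $e^{-V}$, where $V$ is convex and lower semicontinuous with $V(0)=0$. The barycentre lies in the interior of $\{V<\infty\}$, so $V\le1$ on a ball $B(0,r_0)$. Since $e^{-V}$ is integrable, $V$ grows at least linearly. Fix $\theta_1\in(\theta,1)$ and set
\[
D_r:=\{x:\ V(x/\theta_1)\le r\},\qquad r\in\N.
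\]
Then $|x|\lesssim r$ on $D_r$. Choose $\gamma\in(0,1/2]$ such that $\lambda:=(1+2\gamma)\theta/\theta_1<1$. For $x\notin D_r$ convexity gives $V(x/\theta)\ge r\theta_1/\theta$. The function $x\mapsto e^{\lambda V(x/\theta)}$ is convex, so Markov's inequality and \eqref{eq:strict} yield
\begin{align}\label{eq:tail}
\mu(D_r^c)\le e^{-(1+2\gamma)r}\int e^{\lambda V}d\nu\lesssim e^{-(1+2\gamma)r}.
\end{align}

Apply Lemma \ref{lem:approx} to $\pi$, $\pi'$ and the functions $|x|^k$, $|y|^k$, $\one_{D_k}(x)$ for $k\in\N$. Every moment of $\alpha_n$ is then bounded in $n$. Fix a large $r$, and let $n$ be so large that $\alpha_n^1(D_r)=\mu(D_r)$ and
\begin{align}\label{eq:close}
W_1(\alpha_n^1,\mu)+W_1(\alpha_n^2,\nu)+\epsilon_{\alpha_n,\alpha_n'}\le e^{-(1+\gamma)r}.
\end{align}
Let $(X,Y)\sim\alpha_n$ and $(X',Y)\sim\alpha_n'$, and put
\[
J:=\big\{x\in\supp(\alpha_n^1)\cap D_r:\ \E[|Y|^p\mid X=x]\le e^r\big\}.
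\]
By \eqref{eq:tail} and Markov's inequality for the $2p$th moment, $\mathbb P(X\notin J)\lesssim e^{-(1+2\gamma)r}$. In particular $J\neq\emptyset$. As $X'$ has the same law as $X$, H\"older's inequality gives
\begin{align}\label{eq:bad}
\E\big[(1+|X|^p+|X'|^p+|Y|^p)\one_{\{X\notin J\text{ or }X'\notin J\}}\big]\lesssim e^{-(1+\gamma)r}.
\end{align}

\subsection{A bound on the slopes}
Take $(\ell_x)$ from Lemma \ref{lem:lp} for $F=\supp(\alpha_n)$, and let $x_*\in J$ maximise $\ell_x(0)$ over $J$. Subtracting $\ell_{x_*}$ from all $\ell_x$, we may assume that $\ell_{x_*}=0$. Set
\[
\chi:=\max_{x\in J}\ell_x,\qquad L:=\max_{x\in J}|\nabla\ell_x| .
\]
Then $\chi$ is convex and $L$-Lipschitz with $\chi\ge0=\chi(0)$. By \eqref{eq:lp},
\[
\chi(y)-\ell_x(y)\lesssim r^p+|y|^p\qquad\text{for }(x,y)\in F\text{ with }x\in J .
\]
Integrating against the kernel of $\alpha_n$, and using $\chi\ge0$ and $\ell_x(x)\le\chi(x)$, we obtain
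\begin{align}\label{eq:two}
-\ell_x(x)\lesssim e^r\ \text{ for }x\in J,\qquad\E\big[(\chi(Y)-\chi(X))\one_{\{X\in J\}}\big]\lesssim r^p .
\end{align}

Choose $x\in J$ and a unit vector $e$ with $\nabla\ell_x=Le$, and let $\rho:=(1-\theta_1)r_0$. By convexity $V\le r$ on $B(x,\rho)$. So the cap $\{y\in B(x,\rho):e\cdot(y-x)\ge\rho/2\}$ has $\nu$-measure at least a constant times $e^{-r}$. On this cap $\chi\ge\ell_x(x)+L\rho/2$. Together with \eqref{eq:two} this shows
\[
L\lesssim e^r\Big(1+\int\chi\,d\nu\Big).
\]
On the other hand, \eqref{eq:strict} gives $\int\chi\,d\mu\le\int\chi(\theta y)\,\nu(dy)\le\theta\int\chi\,d\nu$. Using \eqref{eq:close}, \eqref{eq:bad}, \eqref{eq:two} and $0\le\chi(y)\le L|y|$, we find
\[
(1-\theta)\int\chi\,d\nu\le\int\chi\,d(\nu-\mu)\lesssim r^p+Le^{-(1+\gamma)r}.
\]
Hence $L\lesssim r^pe^r+Le^{-\gamma r}$. For large $r$ this means $L\lesssim r^pe^r$.

\subsection{Conclusion}
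Let $s(x):=x$ for $x\in J$ and $s(x):=x_*$ otherwise, and consider
\[
Z:=\ell_{s(X')}(Y)-\ell_{s(X)}(Y).
\]
As $X$ and $X'$ have the same law, $|\E Z|\le L\,\epsilon_{\alpha_n,\alpha_n'}$. On $\{X\in J\}$ we have $Z\le c(s(X'),Y)-c(X,Y)$ by \eqref{eq:lp}. On $\{X\notin J\}$ we have $Z\le\chi(Y)\le L|Y|$. Since $|x_*|\lesssim r$, the bounds \eqref{eq:close} and \eqref{eq:bad} now give
\[
\int c\,d\alpha_n-\int c\,d\alpha_n'\lesssim(L+r^p)e^{-(1+\gamma)r}\lesssim r^pe^{-\gamma r}.
\]
Letting first $n\to\infty$ and then $r\to\infty$ proves $\int c\,d\pi\le\int c\,d\pi'$. \qed

\section{Proofs of remaining results in Section \ref{sec:main}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor:dich}]
Lemma \ref{lem:weight}(i) gives (i)$\Rightarrow$(ii), and Theorem \ref{thm:null} gives (ii)$\Rightarrow$(iii). If $c$ is trivial, every martingale measure is optimal. For $d=1$, finite optimality is sufficient for non-negative upper semicontinuous costs dominated by a sum of integrable functions \cite[Theorem 1.3]{Gri}. This applies to $c+C(1+|x|^p+|y|^p)$.
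\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:elliptic}]
Assumption \ref{ass:count} holds with $E_1=\R^d$. If $|y-x|\le R$ on $\supp(\pi)$, then for all unit vectors $e$
\[
\int(e\cdot(y-x))^+\,\pi_x(dy)=\frac12\int|e\cdot(y-x)|\,\pi_x(dy)\ge\frac\lambda{2R}.
\]
So the set $A_n$ in the proof of Theorem \ref{thm:count} has full measure for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
We have $\nu=\mu*N(0,\Delta)$ for a positive semidefinite matrix $\Delta$. Let $W$ be its range, which we may assume to be non-zero. Every martingale coupling satisfies $\E[(Y-X)(Y-X)^\top]=\Delta$, so $Y-X\in W$ almost surely. It therefore disintegrates into martingale couplings on the translates of $W$. Their marginals $\mu'$ and $\nu'=\mu'*N(0,\Delta)$ are Gaussian and do not depend on the coupling.

As $\Delta$ is positive definite on $W$, the covariance $\Sigma$ of $\mu'$ satisfies $\Sigma\le\theta^2(\Sigma+\Delta)$ for some $\theta<1$. Hence Theorem \ref{thm:logc} applies on each translate. If $\pi$ is concentrated on a finitely optimal set, then so are almost all of its components. These are thus optimal, and so is $\pi$.
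\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
It suffices to find $\pi\in\M(\mu,\nu)$ concentrated on a rigid set such that $\M(\mu,\nu)\ne\{\pi\}$, because some bounded continuous cost then prefers another coupling.

(i) Take the sets \eqref{eq:Q}. As $H_n\to-v$ pointwise, the sets $Q_n\cap\{v>0\}$, $n\ge 0$, together with $\{v<0\}$ partition $\R^d$ up to a null set. For each cell $P$ of this partition, couple $\nu|_P$ with a point mass at its barycentre, which lies in $P$. Let $\pi$ be the sum of these couplings. It lives on a rigid set by Lemma \ref{lem:peel}, where $-v$ serves as the last separating function.

The measure $\sum_n\nu_n$ from Section \ref{sec:null} has a bounded density with compact support. So for small $t>0$ all the measures $\nu|_{Q_n}+t(\nu_n'-\nu_n)$ are non-negative. Using them in place of $\nu|_{Q_n}$ gives a second martingale coupling.

(ii) We work in the plane, identified with $\mathbb C$. Let $\zeta:=4i$, $a:=1-i/2$, $b:=1+(4-\eta)i$ and $x:=(a+b)/2$, and fix $0<q<\min(4^{-p},1/18)$. Consider the signed measures
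\[
\sigma_{y,k}:=q^k\delta_{\zeta^ky}-\delta_y,\qquad y\in\{a,b\},\ k\in\mathbb Z.
\]
We claim that for small $\eta>0$ their masses and first moments generate $\R^3$ as a convex cone. Otherwise there is a non-zero affine $H$ with $q^kH(\zeta^ky)\le H(y)$ for all $y$ and $k$. Normalising and passing to the limit, we may take $\eta=0$. Letting $k\to\infty$ gives $H(a),H(b)\ge0$, and letting $k\to-\infty$ gives $H(0)\le0$. Since $\zeta^{-1}b=\frac{17}{18}a+\frac1{18}b$, the case $k=-1$ forces $H(a)=H(b)=0$. Thus $H$ is a positive multiple of $\mathrm{Re}\,y-1$. This contradicts $qH(\zeta a)\le H(a)$, as $\mathrm{Re}(\zeta a)=2$.

Hence some finite non-negative combination $\sigma$ of the $\sigma_{y,k}$ has mass $0$ and first moment $x$. For $n\ge1$ let $\rho_n$ and $\sigma_n$ be the images of $q^n(\delta_a+\delta_b)/2$ and $q^n\sigma$ under multiplication by $\zeta^n$. The sum $\sigma_0:=-\sum_{n\ge1}\sigma_n$ telescopes, and its negative part is finitely supported in $S:=\{\zeta^ka,\zeta^kb:k\le0\}$. Choose $\rho_0$ finitely supported in $S$, charging the support of this negative part, such that $\nu:=\sum_{n\ge0}\rho_n$ is centred. This is possible because $S$ generates the plane as a convex cone.

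Let $x_n$ be the barycentre of $\rho_n$ and $\pi:=\sum_n\delta_{x_n}\otimes\rho_n$. By Lemma \ref{lem:peel} with $H_n(y)=\mathrm{Re}(\zeta^{-n}y)-1+\eta/8$, this coupling lives on a rigid set. For small $t>0$, the measure $\pi':=\sum_n\delta_{x_n}\otimes(\rho_n+t\sigma_n)$ is a coupling of the same marginals with conditional barycentres $(1+t)x_n$. This gives \eqref{eq:strict} with $\theta=1/(1+t)$. After normalisation, $\theta\pi'+(1-\theta)\mu\otimes\nu$ is a second martingale coupling.
\end{proof}

\appendix
\section{Proofs of the generic results}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For a competitor $\beta'$ and a slack function $g$,
\begin{align}\label{eq:weak}
\int c\,d\beta-\int c\,d\beta'=\int g\,d\beta-\int g\,d\beta'\le\int g\,d\beta .
\end{align}
This gives one direction. For the other, write $c_h:=c-h(x)\cdot(y-x)$ for bounded continuous $h$. The couplings $\gamma$ of $\beta^1$ and $\beta^2$ form a weakly compact convex set, on which $\gamma\mapsto\int c_h\,d\gamma$ is continuous. If $\gamma$ is not a competitor of $\beta$, then $\sup_h\int c_h\,d(\gamma-\beta)=\infty$. So if $\beta$ has minimal cost, the minimax theorem gives
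\[
\sup_h\min_\gamma\int c_h\,d(\gamma-\beta)=\min_\gamma\sup_h\int c_h\,d(\gamma-\beta)=0 .
\]
For fixed $h$, add a multiple of $1+|x|^p+|y|^p$ to make $c_h$ non-negative, and apply Kantorovich duality with bounded continuous potentials \cite[Theorem 5.10]{Vil}. This shows that $\min_\gamma\int c_h\,d\gamma$ is the supremum of $\int(\varphi(x)-\psi(y))\,d\beta$ over continuous $\varphi,\psi$ of growth at most $p$ with $\varphi(x)-\psi(y)\le c_h(x,y)$. The slack functions $c_h-\varphi+\psi$ thus have arbitrarily small $\beta$-integral.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lp}]
The counting measure on $F$ solves the finite linear program of minimising the cost over its competitors. By duality and complementary slackness there are $\psi$ and affine $\ell_x$ with $c(x,y)+\psi(y)-\ell_x(y)\ge0$ on $F^1\times F^2$, and with equality on $F$. Eliminating $\psi(y)$ gives \eqref{eq:lp}.
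\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
(i) Choose $g_n$ with $\int g_n\,d\pi\le2^{-n}$. The Borel set $\{g_n\to0\}$ carries $\pi$ and is finitely optimal by \eqref{eq:weak}.

(ii) Choose $g_n$ with $\int_{A_n\times\R^d}g_n\,d\pi\le2^{-n}$. Then $G:=\sum_ng_n$ is $\pi$-integrable on each $A_n\times\R^d$. If the values of $w$ on the sets $A_n\setminus A_{n-1}$ are small enough, then $\int wG\,d\pi<\infty$. Thus $\int wg_n\,d\pi\to0$, and Lemma \ref{lem:dual} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
Let $b(x)$ be a Borel version of the barycentre of $\beta_x$, with $b(x)=x$ in the martingale case. Let $(\phi_k)$ be a sequence of bounded continuous functions which determines weak convergence on $\R^{3d}$. Let $f$ be the vector with entries $|x|^p$, $|b(x)|^p$, $|y|^p$, and $f_k(x,y)$, $\phi_k(x,b(x),y)$ for $k\le n$.

Apply Lemma \ref{lem:richter} to $x\mapsto\int f(x,y)\,\beta_x(dy)$. Here we use only points $x$ for which this integral exists, $\beta_x(\Gamma_x)=1$, and $\beta_x$ has barycentre $b(x)$. For each selected $x$, apply the lemma again to $y\mapsto(y,f(x,y))$ on $\Gamma_x$. The resulting measure $\alpha_n$ satisfies (i) and (iii) and has conditional barycentres $b(x)$. Moreover the law of $(x,b(x),y)$ under $\alpha_n$ converges in $W_p$ to its law under $\beta$.

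Let $(X,Y)\sim\beta'$. Using optimal couplings, construct $X_n\sim\alpha_n^1$ and $Y_n\sim\alpha_n^2$ such that $(X_n,b(X_n),Y_n)\to(X,b(X),Y)$ in $L^p$, with $X_n$ independent of $Y$ given $X$. Let $\alpha_n'$ be the law of $(X_n,Y_n)$. Since $\E[Y\mid X_n]=\E[b(X)\mid X_n]$,
\[
\epsilon_{\alpha_n,\alpha_n'}=\E\big|\E[Y_n\mid X_n]-b(X_n)\big|\le\E|Y_n-Y|+\E|b(X)-b(X_n)|\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:peel}]
Let $\alpha'$ be a competitor of $\alpha:=\sum_n\alpha_n$. Then
\[
\int\one_{Q_N}(x)H_N(y)\,d\alpha'=\int\one_{Q_N}(x)H_N(y)\,d\alpha=\int H_N(y)^+\,d\alpha=\int H_N(y)^+\,d\alpha'.
\]
As $\one_{Q_N}(x)H_N(y)\le H_N(y)^+$, equality holds $\alpha'$-a.e. Hence, $\alpha'$-a.e., we have $x\in Q_N$ if and only if $y\in Q_N$. So $\alpha'|_{Q_N\times Q_N}$ is a competitor of $\alpha_N$, and the rest of $\alpha'$ is a competitor of $\alpha-\alpha_N$. The claim follows by induction.
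\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:seed}]
Choose $x_0\ne x_1$ such that $f$ is not affine. Interchanging $x_0$ and $x_1$ changes the sign of $f$, so it suffices to achieve $\kappa\neq0$. If this is impossible, then the continuous function $f$ is affine on every hyperplane which strictly separates $x_0$ from $x_1$.

Let $O$ be the complement of $\{x_0+t(x_1-x_0):t\notin(0,1)\}$. Since $d\ge2$, this set is open, dense and connected. Each $y\in O$ lies on a strictly separating hyperplane, and this hyperplane contains a line $y+\R e$. All lines $y'+\R e'$ with $(y',e')$ close to $(y,e)$ also lie in strictly separating hyperplanes. Thus, near $y$, the distributional Hessian satisfies $D^2f(e',e')=0$ for an open set of vectors $e'$, and so it vanishes. Therefore $f$ is affine on $O$ and hence on $\R^d$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Backhoff-Veraguas and Pammer, 2022]{BVP}
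Backhoff-Veraguas, J. and Pammer, G. (2022). Stability of martingale optimal transport and weak optimal transport. \emph{Ann. Appl. Probab.}, 32(1):721--752.

\bibitem[Bayer and Teichmann, 2006]{BT}
Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 134(10):3035--3040.

\bibitem[Beiglb\"ock et al., 2009]{BGMS}
Beiglb\"ock, M., Goldstern, M., Maresch, G. and Schachermayer, W. (2009). Optimal and better transport plans. \emph{J. Funct. Anal.}, 256(6):1907--1927.

\bibitem[Beiglb\"ock and Griessler, 2019]{BG}
Beiglb\"ock, M. and Griessler, C. (2019). A land of monotone plenty. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 19(1):109--127.

\bibitem[Beiglb\"ock et al., 2026]{BHaP}
Beiglb\"ock, M., Hasenbichler, M. and Pammer, G. (2026). Bass martingales need not stretch. arXiv:2611.06758.

\bibitem[Beiglb\"ock et al., 2013]{BHP13}
Beiglb\"ock, M., Henry-Labord\`ere, P. and Penkner, F. (2013). Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.}, 17(3):477--501.

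\bibitem[Beiglb\"ock et al., 2021]{BJMP}
Beiglb\"ock, M., Jourdain, B., Margheriti, W. and Pammer, G. (2021). Stability of the weak martingale optimal transport problem. arXiv:2109.06322.

\bibitem[Beiglb\"ock and Juillet, 2016]{BJ}
Beiglb\"ock, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. \emph{Ann. Probab.}, 44(1):42--106.

\bibitem[Beiglb\"ock et al., 2019]{BNS}
Beiglb\"ock, M., Nutz, M. and Stebegg, F. (2019). Fine properties of the optimal Skorokhod embedding problem. arXiv:1903.03887.

\bibitem[Br\"uckerhoff and Juillet, 2021]{BrJ}
Br\"uckerhoff, M. and Juillet, N. (2021). Instability of martingale optimal transport in dimension $d\ge2$. arXiv:2101.06964.

\bibitem[Dalang et al., 1990]{DMW}
Dalang, R. C., Morton, A. and Willinger, W. (1990). Equivalent martingale measures and no-arbitrage in stochastic securities market models. \emph{Stochastics Stochastics Rep.}, 29(2):185--201.

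\bibitem[de Finetti, 1949]{dF}
de Finetti, B. (1949). Sulle stratificazioni convesse. \emph{Ann. Mat. Pura Appl.}, 30:173--183.

\bibitem[Ercan, 2026]{Erc}
Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

\bibitem[Ghoussoub et al., 2019]{GKL}
Ghoussoub, N., Kim, Y.-H. and Lim, T. (2019). Structure of optimal martingale transport plans in general dimensions. \emph{Ann. Probab.}, 47(1):109--164.

\bibitem[Griessler, 2016]{Gri}
Griessler, C. (2016). An extended footnote on finitely minimal martingale measures. arXiv:1606.03106.

\bibitem[Guo and Ob{\l}\'oj, 2019]{GO}
Guo, G. and Ob{\l}\'oj, J. (2019). Computational methods for martingale optimal transport problems. \emph{Ann. Appl. Probab.}, 29(6):3311--3347.

\bibitem[Mattesini and Wiesel, 2026]{MW}
Mattesini, F. and Wiesel, J. (2026). On the continuity of martingale optimal transport in higher dimensions. arXiv:2611.16429.

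\bibitem[Richter, 1957]{Ric}
Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. \emph{Bl. Deutsch. Ges. Versicherungsmath.}, 3:147--162.

\bibitem[Strassen, 1965]{Str}
Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439.

\bibitem[Villani, 2009]{Vil}
Villani, C. (2009). \emph{Optimal Transport: Old and New}. Springer.

\bibitem[Wiesel, 2019]{Wie}
Wiesel, J. (2019). Continuity of the martingale optimal transport problem on the real line. arXiv:1905.04574.

\bibitem[Zaev, 2015]{Zaev}
Zaev, D. (2015). On the Monge--Kantorovich problem with additional linear constraints. \emph{Math. Notes}, 98(5):725--741.

\end{thebibliography}
\end{document}
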